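# Exact Relative-Dissipativity Thresholds for Synchronising Heterogeneous Networks With Reciprocal, Non-Invasive Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter asks how much mismatch between neighbouring agents a graph can tolerate when the coupling may be chosen freely. Adjacent agents satisfy a relative dissipativity inequality with common indices $\nu,\gamma<0$. Couplings must be reciprocal (the inputs sum to zero) and non-invasive (the inputs have finite energy when there is no disturbance). For every connected graph we find the exact threshold for $4\nu\gamma$, which is computable by semidefinite programming. Below it, every sufficiently strong sector-bounded diffusive coupling of feedforward-compensated outputs synchronises all such networks. Above it, one family of linear periodic agents defeats every reciprocal, non-invasive coupling. For $4\nu\gamma<1$ we also find the exact threshold for minimal, strictly proper, linear time-invariant agents, which can be strictly larger. On a graph with $n$ nodes and diameter $d$, both thresholds lie between $1/d^2$ and $5\ln^2(2n)/d^2$. The cases of equality with a threshold are not decided.

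## I. Introduction

Dissipativity allows synchronisation to be inferred from a few indices instead of a full model of each agent. For identical agents, an incremental shortage of output passivity can be offset by strong diffusive coupling [1]. For non-identical agents, one can impose an incremental inequality between *different* agents [2], [3]. When this inequality has only an output index $\gamma$, strong linear coupling again suffices on every connected graph [3]. An additional input index $\nu\le0$ was introduced in [4]; it accommodates, for example, unequal input gains.

Su, Carrasco, Esnaola and Su [5] assume the two-index inequality only between adjacent agents and obtain a sufficient condition that is checked edge by edge. Their assumption lets the dynamics drift across the network, so distant agents may be very different. This raises a question that sufficient conditions do not answer: *for which indices does neighbour-only dissipativity guarantee that the network can be synchronised at all?*

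Earlier limitation results address other mechanisms: the need for a common internal model [6], the loss of internal stability caused by common unstable poles [7], and the fragility of fixed-gain high-order consensus in growing networks [8]. The obstruction found here concerns the output disagreement itself, and it persists for nonlinear, centralised couplings designed with full knowledge of the agents. A trade-off between agent diversity and graph structure appears in [9], as a sufficient condition that requires simultaneous phase alignment of a whole group of agents.

We answer the question for common indices $\nu,\gamma<0$ and reciprocal, non-invasive couplings, a class that contains those of [5].

- Theorem 1 gives the exact threshold for $4\nu\gamma$ on every connected graph. When $4\nu\gamma<1$, it also gives the threshold for minimal, strictly proper, linear time-invariant (LTI) agents.
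- Theorem 2 shows that the diameter determines both thresholds up to a factor of order $\ln^2 n$. It also determines the LTI threshold up to a universal constant.
- Proposition 1 shows that the coupling which attains the thresholds can be far better than ordinary diffusive coupling. On complete binary trees it tolerates $4\nu\gamma<1/\log_2^2n$, whereas no criterion based on indices and sector bounds can certify ordinary coupling beyond $8/(n-1)$.

Several ingredients have precedents. Feedforward compensation is a standard passivation tool [10], [11]. Strongly coupled networks are known to follow an averaged, or blended, dynamics [12]. Time-varying uncertainty is known to make convex robustness tests exact [13]. Polynomials that map a disc close to a segment are used in [14].

Throughout, $\mathrm i$ is the imaginary unit, $\mathbf 1$ is the all-ones vector, and $|\cdot|$ is the Euclidean norm or the cardinality of a set. The spaces $\mathbf L_2$ and $\mathbf L_{2e}$ contain the square-integrable and locally square-integrable signals on $[0,\infty)$, with dimensions understood from context. The inner product and norm on $[0,T]$ are $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$. The capitals $U,Y,Q$ stack the node signals $u_i,y_i,q_i$.

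## II. Preliminaries and Problem Formulation

### A. Graph Theory

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a simple, connected, undirected graph with $n\ge2$ nodes, maximum degree $\Delta$, radius $r$ and diameter $d$. Let $D$ be an oriented incidence matrix, and let $\lambda_2$ be the smallest positive eigenvalue of $L=DD^\top$.

Vectors $c_1,\dots,c_n\in\mathbb R^n$ are *balanced* if they sum to zero and are not all zero. Define $\eta_*$ as the least $\mu$ for which some balanced vectors satisfy
$$
|c_i-c_j|^2\le\mu\left(|c_i|^2+|c_j|^2\right),\qquad (i,j)\in\mathcal E. \tag{1}
$$
The minimum exists by compactness. With the normalisation $\sum_i|c_i|^2=1$, all constraints are linear in the Gram matrix. Hence $\eta_*$ can be computed by bisection and semidefinite programming. A related embedding problem, with absolute rather than relative edge lengths, is studied in [15].

For $0<\mu<1$, let
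$$
Z_\mu=\{\sigma+\mathrm i\phi:\ |\phi|\le\pi/2,\ (1-\mu)\cosh\sigma\le\cos\phi\}.
$$
This set is compact, symmetric, star-shaped about $0$, and contained in $\{|\phi|<\pi/2\}$. Two nonzero complex numbers satisfy (1) exactly when their ratio lies in $\exp Z_\mu$. Define $\eta_{\rm lti}$ as the infimum of those $\mu\in(0,1)$ for which some $\zeta\in\mathbb C^n$ satisfies
$$
\sum_i e^{\zeta_i}=0,\qquad \zeta_i-\zeta_j\in Z_\mu\quad\text{for all }(i,j)\in\mathcal E. \tag{2}
$$
If there is no such $\mu$, set $\eta_{\rm lti}=1$. Thus (2) asks for a planar solution of (1) that does not wind around the origin along any cycle. In particular, $\eta_{\rm lti}\ge\min\{\eta_*,1\}$.

Finally, define
$$
\omega=\min_{\mathcal S,\mathcal S'}\ \frac{1}{\operatorname{dist}(\mathcal S,\mathcal S')}\ln\frac{4n^2}{|\mathcal S||\mathcal S'|}, \tag{3}
$$
where the minimum is over disjoint nonempty sets of nodes. This is a rate of concentration of measure, in the spirit of [16].

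### B. Problem Formulation

Agent $i$ is a causal operator $G_i$ on scalar signals in $\mathbf L_{2e}$, with $y_i=G_iu_i$. Its initial condition is part of the operator. Fix $\nu,\gamma<0$ and put
$$
\eta:=4\nu\gamma>0 .
$$

**Assumption 1.** There is $\beta\le0$ such that, for all $(i,j)\in\mathcal E$, $u,v\in\mathbf L_{2e}$ and $T\ge0$,
$$
\langle u-v,G_iu-G_jv\rangle_T\ge\nu\left(\|u\|_T^2+\|v\|_T^2\right)+\gamma\|G_iu-G_jv\|_T^2+\beta . \tag{4}
$$

This is Assumption 2 of [5] with common indices. A family $(G_i)$ that satisfies it is *admissible*. A family is *LTI* if each agent is a minimal, finite-dimensional, strictly proper LTI system started from some initial state.

**Assumption 2.** The map $\Theta=\operatorname{diag}\{\vartheta_k\}$ has one Borel function per edge, with $\vartheta_k(0)=0$ and $0<\underline\alpha\le\vartheta_k(x)/x\le\overline\alpha<\infty$ for $x\ne0$.

With link disturbance $W$, the coupling of [5] is
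$$
U=-D\Theta(D^\top Y+W). \tag{5}
$$
We also apply this coupling to compensated outputs:
$$
U=-D\Theta(D^\top\hat Y+W),\qquad \hat Y=Y+\frac{U}{2|\gamma|}. \tag{6}
$$
Both are *reciprocal*, meaning that $\mathbf 1^\top U=0$.

A coupling *synchronises* a family if there are $\rho,\epsilon\ge0$ such that every closed-loop solution in $\mathbf L_{2e}$ satisfies
$$
\|D^\top Y\|_T+\|U\|_T\le\rho\|W\|_T+\epsilon,\qquad T\ge0. \tag{7}
$$
The term $\|U\|_T$ expresses non-invasiveness. For (5) it is redundant, so (7) is then the property studied in [5].

A family is *obstructed* if no input $U\in\mathbf L_2$ with $\mathbf 1^\top U=0$ gives $D^\top Y\in\mathbf L_2$. For such a family, (7) fails along every solution with $W=0$ under every reciprocal coupling, whether nonlinear, dynamic, time-varying or centralised.

It is convenient to rewrite (4). In any inner product space, let
$$
F(a,a')=\|a-a'\|^2-\eta\left(\|a\|^2+\|a'\|^2\right),
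$$
and write $F_T$ when the norm is $\|\cdot\|_T$. Put $q_i=u_i+2|\gamma|y_i$, so that $Q=2|\gamma|\hat Y$. Multiplying by $4|\gamma|$ and completing the square shows that (4) is equivalent to
$$
F_T(u_i,u_j)\le\|q_i-q_j\|_T^2+b,\qquad b=4\gamma\beta\ge0, \tag{8}
$$
for all inputs $u_i,u_j$ and all $T\ge0$.

## III. Main Results

We begin with two lemmas. The first bounds zero-sum inputs below the thresholds. The second turns a path of matrices into an obstructed family.

**Lemma 1.** Consider an admissible family. Suppose that either (a) $\eta<\eta_*$, or (b) the family is LTI and $\eta<\eta_{\rm lti}$. Then there are $\kappa$, depending only on $(\mathcal G,\eta)$, and $\epsilon_0\ge0$ such that
$$
\|U\|_T\le\kappa\|D^\top Q\|_T+\epsilon_0 \tag{9}
$$
for all $T\ge0$ and all $U\in\mathbf L_{2e}$ with $\mathbf 1^\top U=0$. If $\eta\Delta<\lambda_2$, one may take $\kappa=(\lambda_2-\eta\Delta)^{-1/2}$.

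*Proof.* (a) Consider $\max_{(i,j)\in\mathcal E}F(c_i,c_j)$ on the compact set of balanced vectors with $\sum_i|c_i|^2=1$. It is positive because $\eta<\eta_*$. Denote its minimum by $\kappa^{-2}$. The restrictions of $u_1,\dots,u_n$ to $[0,T]$ span a space of dimension at most $n$, which embeds isometrically in $\mathbb R^n$. By homogeneity and (8),
$$
\kappa^{-2}\|U\|_T^2\le\max_{(i,j)\in\mathcal E}F_T(u_i,u_j)\le\|D^\top Q\|_T^2+b .
$$
For the explicit value of $\kappa$, sum (8) over the edges. The left side is then at least $(\lambda_2-\eta\Delta)\|U\|_T^2$.

(b) Here $\eta<1$. Write $G_iu=g_iu+f_i$, where $g_i$ is the transfer function and $f_i$ is the free response. Let $S_i=(1+2|\gamma|g_i)^{-1}$. Scaling both inputs in (8) by a factor tending to infinity removes $b$ and the free responses. This leaves
$$
F_T(S_iq,S_jq')\le\|q-q'\|_T^2,\qquad q,q'\in\mathbf L_{2e}. \tag{10}
$$
Taking $q'=0$ shows that $S_i$ is stable, with gain at most $(1-\eta)^{-1/2}$.

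Fix $s$ with $\operatorname{Re}s>0$. Apply (10) with $q=q'$ equal to the real part of $e^{st}$, then to its imaginary part, and add the results. Dividing by $\|e^{st}\|_T^2$ and letting $T\to\infty$ gives $F(S_i(s),S_j(s))\le0$. Hence, away from the zeros of $S_j$, the ratio $S_i/S_j$ lies in the compact set $\exp Z_\eta$, and its singularities in $\operatorname{Re}s>0$ are removable.

The principal logarithm of this ratio is continuous, lies in $Z_\eta$, and tends to $0$ as $s\to\infty$. The sum of these logarithms around a cycle takes values in $2\pi\mathrm i\mathbb Z$, so it is identically zero. Therefore $S_i(s)=S_1(s)e^{\zeta_i(s)}$, where $\zeta(s)$ belongs to the compact set
$$
\{\zeta:\ \zeta_1=0,\ \zeta_i-\zeta_j\in Z_\eta\text{ for all }(i,j)\in\mathcal E\}.
$$
Since $\eta<\eta_{\rm lti}$, the sum $\sum_ke^{\zeta_k}$ has no zero on this set. Thus $E_i:=S_i/\sum_kS_k$ is stable, with a gain bound depending only on $(\mathcal G,\eta)$.

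By minimality, every pole of the Laplace transform of $f_i$ is a zero of $S_i$ of at least the same order. Hence $S_if_i\in\mathbf L_2$. Put
$$
e_i=S_i(q_i-q_1)-2|\gamma|S_if_i ,
$$
so that $u_i=S_iq_1+e_i$. The condition $\sum_iu_i=0$ eliminates $q_1$ and gives $u_i=e_i-E_i\sum_ke_k$. Since $\|q_i-q_1\|_T\le\sqrt d\,\|D^\top Q\|_T$, inequality (9) follows. ∎

**Lemma 2.** Let $R_1(\tau),\dots,R_n(\tau)$, $\tau\in[0,1]$, be continuous paths of invertible complex $N\times N$ matrices such that $R_i(0)=I$, $\sum_iR_i(1)=0$, and
$$
F(R_i(\tau)a,R_j(\tau)a)<0\qquad\text{for all }\tau,\ a\ne0,\ (i,j)\in\mathcal E. \tag{11}
$$
Then there is an admissible, obstructed family $G_iu=H_iu+f_i$. Each $H_i$ is linear, periodic and strictly causal, $f_1$ is a sinusoid, and $f_i=0$ for $i>1$. If $N=1$, the family can be taken to be LTI.

*Proof.* Let $\mathcal A$ be the set of tuples $(A_i)$ of invertible complex $N\times N$ matrices such that
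$$
F(A_ia,A_ja')<|a-a'|^2\qquad\text{for all }(a,a')\ne0,\ (i,j)\in\mathcal E .
$$
This set is open and invariant under complex conjugation.

*Step 1: a path in $\mathcal A$.* By (11), compactness and Young's inequality, there are $c,C>0$ such that
$$
F(R_i(\tau)a,R_j(\tau)a')\le-c|a|^2+C|a-a'|^2
$$
for all $\tau$ and all edges. Hence $(\varepsilon R_i(\tau))\in\mathcal A$ for a fixed $\varepsilon\in(0,1)$ with $\varepsilon^2C<1$. Also $(\sigma I,\dots,\sigma I)\in\mathcal A$ for $0<\sigma\le1$. Concatenation gives a path $A:[0,1]\to\mathcal A$ with $A_i(0)=I$ and $\sum_iA_i(1)=0$.

*Step 2: a polynomial disc in $\mathcal A$.* Extend the path by $A(-\tau)=\overline{A(\tau)}$. Approximate it uniformly on $[-1,1]$ by $P=P^{\rm e}+\mathrm iP^{\rm o}$, where $P^{\rm e}$ is an even real polynomial and $P^{\rm o}$ is an odd real polynomial. Small corrections of degree at most two make the approximation exact at $0$ and $1$. If the approximation is close enough, $P$ maps a complex neighbourhood $\Omega$ of $[-1,1]$ into $\mathcal A$.

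Let
$$
\psi(z)=\left(\sum_{k=0}^{K}\frac1{2k+1}\right)^{-1}\sum_{k=0}^{K}\frac{z^{2k+1}}{2k+1}.
$$
Then $\psi(1)=1$, and $|\psi|\le1$ on the closed unit disc. The sums $\sum_{k\le K}\sin((2k+1)t)/(2k+1)$ are bounded uniformly in $K$ and $t$. By the maximum principle, $\operatorname{Im}\psi\to0$ uniformly on the disc as $K\to\infty$. Choose $K$ so that $\psi$ maps the disc into $\Omega$.

Put $B_i(z)=P_i(\psi(-\mathrm iz))$. These polynomials have real coefficients, because $\psi(-\mathrm iz)$ is purely imaginary for real $z$. They are invertible for $|z|\le1$, and
$$
B_i(0)=I,\qquad\sum_iB_i(\pm\mathrm i)=0 .
$$
By compactness, there is $\theta\in(0,1)$ such that, on every edge,
$$
F(B_i(z)a,B_j(z)a')<\theta^2|a-a'|^2,\qquad |z|\le1,\ (a,a')\ne0. \tag{12}
$$

*Step 3: the agents.* Let $\mathcal R$ be the algebra of real rational $N\times N$ matrix functions $H(z)=\sum_{l\ge0}H^{(l)}z^l$ that are regular at $0$ and have $H(0)\in\mathbb RI$. Represent a scalar signal $x$ by the blocks
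$$
x[k](t)=\big(x(kN+t),\dots,x(kN+N-1+t)\big)^\top,\qquad t\in[0,1),\ k\ge0 .
$$
Let $H$ act on $\mathbf L_{2e}$ by $(Hx)[k]=\sum_{l=0}^kH^{(l)}x[k-l]$. This action respects sums and products and has period $N$. It is causal because $H(0)$ is scalar. If $H(0)=0$, each output block depends only on earlier input blocks. If $H$ has no pole in the closed disc, Parseval's identity bounds its gain by $\max_{|z|\le1}\|H(z)\|$.

When $N=1$, let $H$ act instead through the transfer function $H(\chi(s))$, where
$$
\chi(s)=\frac{2s(s-1)}{(s+1)^3}.
$$
We have $|\chi|\le1$ on $\operatorname{Re}s\ge0$, $\chi(\infty)=0$ and $\chi(\mathrm i)=\mathrm i$. The same algebraic properties and gain bound hold, and $H(0)=0$ now means strict properness.

Let $m(z)=(1+z^2)/(1+\varrho z^2)$ with $0<\varrho<1$. Its maximum modulus on the disc is $\bar m=2/(1+\varrho)$. Choose $\varrho$ so that $\theta\bar m<1$. Let $f(t)=\sin(\pi t/(2N))$ for the block action, and $f(t)=\sin t$ for the LTI action. In both cases $mf\in\mathbf L_2$. Indeed, $(1+z^2)f$ vanishes after time $2N$ in the first case, and $m(\chi(\pm\mathrm i))=0$ in the second.

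Define
$$
H_i=\frac{(mB_i)^{-1}-I}{2|\gamma|},\qquad f_1=f,\qquad f_i=0\quad(i>1).
$$
Then $H_i(0)=0$. In the LTI case, $H_1(\chi(s))$ has poles at $\pm\mathrm i$, so $f$ is a free response of a minimal realisation. Every trajectory of agent $i$ satisfies
$$
u_i=B_ia_i,\qquad a_i=m\,(q_i-2|\gamma|f_i). \tag{13}
$$

*Step 4: admissibility.* The parallelogram law gives
$$
F(u,u')=\left(1-\tfrac\eta2\right)\|u-u'\|^2-\tfrac\eta2\|u+u'\|^2 .
$$
If $\eta\ge2$, then (8) is immediate. Otherwise, fix an edge and set
$$
M_1=\sqrt{1-\tfrac\eta2}\,\begin{bmatrix}B_i&-B_j\end{bmatrix},\qquad
M_2=\begin{bmatrix}\theta I&-\theta I\\ \sqrt{\eta/2}\,B_i&\sqrt{\eta/2}\,B_j\end{bmatrix}.
$$
Inequality (12) says that $|M_1(z)x|<|M_2(z)x|$ for $x\ne0$ and $|z|\le1$. Thus $M_2$ is invertible on the closed disc, and $M_1M_2^{-1}$ has norm at most one there. Both blocks of $M_1M_2^{-1}$ are scalar at $z=0$, so it acts as a causal contraction. Therefore $\|M_1x\|_T\le\|M_2x\|_T$ for every pair of signals $x$. Equivalently,
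$$
F_T(B_ia_i,B_ja_j)\le\theta^2\|a_i-a_j\|_T^2 .
$$
By (13), $\theta\|a_i-a_j\|_T\le\theta\bar m\|q_i-q_j\|_T+2|\gamma|\,\|mf\|_{\mathbf L_2}$. Since $\theta\bar m<1$, Young's inequality gives (8) with a finite $b$.

*Step 5: obstruction.* Suppose that $U\in\mathbf L_2$, $\mathbf 1^\top U=0$ and $D^\top Y\in\mathbf L_2$. Then $q_i-q_1\in\mathbf L_2$ for all $i$, and
$$
h:=mq_1=B_1^{-1}u_1+2|\gamma|mf\in\mathbf L_2 .
$$
Let $B=\sum_iB_i$. Summing (13) gives
$$
0=Bh+m\sum_iB_i(q_i-q_1)-2|\gamma|mB_1f .
$$
Since $B(\pm\mathrm i)=0$, the quotient $B/m$ is a polynomial. Applying $(mB_1)^{-1}$ in $\mathbf L_{2e}$ yields
$$
2|\gamma|f=B_1^{-1}\Big[(B/m)h+\sum_iB_i(q_i-q_1)\Big]\in\mathbf L_2 .
$$
This is impossible, because $f$ is a nonzero sinusoid. ∎

**Remark 1.** The agents in Lemma 2 share an oscillatory mode, so the obstruction is not a missing internal model. Their inverse residues at that mode vary slowly along the edges but sum to zero over the network. A zero-sum input of finite energy then cannot remove the discrepancy created by $f_1$.

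**Theorem 1.** Let $\mathcal G$ be connected and let $\nu,\gamma<0$.

1. If $4\nu\gamma<\eta_*$, then (6) synchronises every admissible family, for every $\Theta$ satisfying Assumption 2 with
$$
\underline\alpha>\alpha_0:=2|\gamma|\kappa/\sqrt{\lambda_2},
$$
where $\kappa$ is given by Lemma 1.
2. If $4\nu\gamma>\eta_*$, then some admissible family of the linear periodic form in Lemma 2 is obstructed.
3. If $4\nu\gamma<\eta_{\rm lti}$, the conclusion of part 1 holds for all admissible LTI families.
4. If $\eta_{\rm lti}<4\nu\gamma<1$, then some admissible LTI family is obstructed.

*Proof.* *Parts 1 and 3.* Let $X=D^\top\hat Y+W$ and $V=\Theta(X)$. Since $\mathbf 1^\top U=0$,
$$
\underline\alpha\|X\|_T^2\le\langle V,X\rangle_T=-\langle U,\hat Y\rangle_T+\langle V,W\rangle_T
\le\frac{\|U\|_T\|D^\top\hat Y\|_T}{\sqrt{\lambda_2}}+\overline\alpha\|X\|_T\|W\|_T .
$$
Using (9) and $\|D^\top\hat Y\|_T\le\|X\|_T+\|W\|_T$, we obtain
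$$
\underline\alpha\|X\|_T^2\le\alpha_0\big(\|X\|_T+\|W\|_T\big)^2+\frac{\epsilon_0}{\sqrt{\lambda_2}}\big(\|X\|_T+\|W\|_T\big)+\overline\alpha\|X\|_T\|W\|_T .
$$
Since $\underline\alpha>\alpha_0$, this implies $\|X\|_T\le C(\|W\|_T+\epsilon_0)$ for some constant $C$. Bounds of the same form follow for $D^\top\hat Y$, then for $U$ by (9), and finally for $D^\top Y=D^\top\hat Y-D^\top U/(2|\gamma|)$.

*Part 2.* Take balanced vectors satisfying (1) with $\mu=\eta_*<\eta$. If some of them vanish, replace all of those by one small nonzero vector, and restore the sum by perturbing a nonzero vector. We may therefore assume that every $c_i$ is nonzero and that $F(c_i,c_j)<0$ on every edge.

Let $N=2^n$ and use the standard Clifford matrices
$$
\Gamma_k=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(k-1)}\otimes\begin{bmatrix}0&-1\\1&0\end{bmatrix}\otimes I_2^{\otimes(n-k)},\qquad k=1,\dots,n .
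$$
They are skew-symmetric, orthogonal and pairwise anticommuting. With $\Gamma(x)=\sum_kx_k\Gamma_k$, it follows that
$$
|(x_0I+\Gamma(x))a|^2=(x_0^2+|x|^2)|a|^2 \tag{14}
$$
for $x_0\in\mathbb R$, $x\in\mathbb R^n$ and $a\in\mathbb C^N$.

First follow the path $R_i=|c_i|^\tau I$ for $0\le\tau\le1$. It satisfies (11), because $F(|c_i|,|c_j|)\le F(c_i,c_j)<0$ and
$$
\frac{(x-x')^2}{x^2+x'^2}=1-\frac1{\cosh\ln(x/x')},\qquad x,x'>0. \tag{15}
$$
Then follow $R_i=\cos\phi\,|c_i|I+\sin\phi\,\Gamma(c_i)$ for $0\le\phi\le\pi/2$. By (14), $|R_ia|=|c_i||a|$ and $|(R_i-R_j)a|\le|c_i-c_j||a|$. Hence the matrices are invertible and (11) holds. At the endpoint, $\sum_iR_i=\Gamma(\sum_ic_i)=0$, so Lemma 2 applies.

*Part 4.* Take a solution of (2) with $\mu<\eta$. Since $Z_\mu$ is star-shaped, Lemma 2 applies with $N=1$ and $R_i(\tau)=e^{\tau\zeta_i}$. ∎

**Remark 2.** The coupling (6) describes agents attached to a nonlinear resistive network through series resistances $1/(2|\gamma|)$. It contains an algebraic loop. If the $\vartheta_k$ are Lipschitz and nondecreasing, strong monotonicity gives this loop a unique solution, Lipschitz in $(Y,W)$.

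The loop can also be avoided by using $K$ rounds of neighbour exchange, with the disturbance entering in the first round. Take
$$
U=-\frac{|\gamma|}{\Delta}\sum_{k=0}^{K-1}\Big(I-\frac{L}{2\Delta}\Big)^kD(D^\top Y+W).
$$
Then $\|D^\top\hat Y\|_T\le(1-\frac{\lambda_2}{2\Delta})^K\|D^\top Y\|_T+C\|W\|_T$ for some $C$. By (9), $\|D^\top Y\|_T$ is at most $(1+\kappa\|D\|)\|D^\top\hat Y\|_T$ plus a constant. For large $K$, this explicit coupling therefore attains the same thresholds.

**Remark 3.** Reciprocity is essential to the converse. Let $\eta<1$ and choose a rooted spanning tree. Give the root zero input, and give each node $i$ with parent $j$ the input $u_i=2|\gamma|(y_j-y_i+w_i)$. Then $q_i-q_j=2|\gamma|w_i-u_j$, so (8) gives $\|u_i\|_T\le C(\|u_j\|_T+\|w_i\|_T+1)$. Induction along the tree proves (7) on any connected graph.

We next estimate the thresholds.

**Theorem 2.** The following statements hold for every connected graph.

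1. $\eta_*\ge\max\{\lambda_2/\Delta,\ 1/r^2\}$. If the graph is vertex- and edge-transitive, then $\eta_*=\lambda_2/\Delta$.
2. Both thresholds are at most $\frac54\omega^2$, and $\eta_{\rm lti}\ge\min\{\frac12,\,10^{-4}\omega^2\}$.
3. Both thresholds lie between $1/d^2$ and $5\ln^2(2n)/d^2$.
4. On a ring with $n\ge5$ nodes, $\eta_*=1-\cos(2\pi/n)<\eta_{\rm lti}$.

*Proof.* *Part 1.* For balanced vectors satisfying (1),
$$
\lambda_2\sum_i|c_i|^2\le\sum_{(i,j)\in\mathcal E}|c_i-c_j|^2\le\mu\Delta\sum_i|c_i|^2 . \tag{16}
$$
Hence $\eta_*\ge\lambda_2/\Delta$. In the transitive case, let $c_i$ be the columns of the orthogonal projector onto the $\lambda_2$-eigenspace. By symmetry, they have equal norms and equal edge lengths. The first inequality in (16) is an equality, so (1) holds with $\mu=\lambda_2/\Delta$.

Suppose that balanced vectors satisfy (1) with $\mu<1-\cos(\pi/(2r))$. On each edge,
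$$
2c_i^\top c_j\ge(1-\mu)\left(|c_i|^2+|c_j|^2\right).
$$
By connectedness, no vector vanishes, and adjacent vectors make an angle smaller than $\pi/(2r)$. Every vector then has a positive inner product with the vector at a centre of the graph. This contradicts balance. Thus $\eta_*\ge1-\cos(\pi/(2r))\ge1/r^2$.

*Part 2.* Let $\mathcal S,\mathcal S'$ attain (3), put $\delta_i=\operatorname{dist}(i,\mathcal S)$, and define
$$
x_i=\frac{ne^{\omega\delta_i}}{\sum_ke^{\omega\delta_k}},\qquad
x_i'=\frac{ne^{-\omega\delta_i}}{\sum_ke^{-\omega\delta_k}},\qquad
c_i=(x_i-1)+\mathrm i(x_i'-1).
$$
Then $\sum_ic_i=0$ and
$$
x_ix_i'\le\frac{n^2e^{-\omega\operatorname{dist}(\mathcal S,\mathcal S')}}{|\mathcal S||\mathcal S'|}=\frac14 .
$$
Writing $v=x_i+x_i'$, we obtain
$$
|c_i|^2-\tfrac25(x_i^2+x_i'^2)\ge\tfrac35v^2-2v+\tfrac{17}{10}>0 .
$$
On an edge, $|\delta_i-\delta_j|\le1$. Hence (15) and $1-1/\cosh\omega\le\omega^2/2$ give
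$$
|c_i-c_j|^2\le\tfrac{\omega^2}2\left(x_i^2+x_i'^2+x_j^2+x_j'^2\right)\le\tfrac54\omega^2\left(|c_i|^2+|c_j|^2\right).
$$
This bounds $\eta_*$. The bound on $\eta_{\rm lti}$ is trivial unless $\frac54\omega^2<1$. In that case, since $c_i$ depends only on $\delta_i$, logarithms can be chosen one distance level at a time to satisfy (2).

For the lower bound, let (2) hold with $\mu\le\frac12$. Every $\sigma+\mathrm i\phi\in Z_\mu$ satisfies $\cosh\sigma\le1+2\mu$ and $\cos\phi\ge1-\mu$, so $|\sigma|,|\phi|\le2\sqrt\mu$. Shift $\zeta$ so that $0$ is a median of both its real and imaginary parts.

For $x>0$, the sets $\{\operatorname{Re}\zeta_i\le0\}$ and $\{\operatorname{Re}\zeta_i\ge x\}$ are at distance at least $x/(2\sqrt\mu)$. The first has at least $n/2$ nodes, so by (3) the second has at most $8ne^{-\omega x/(2\sqrt\mu)}$ nodes. The other three tails obey the same bound. The fraction of nodes with $|\zeta_i|\ge x$ is therefore at most $32e^{-kx}$, where $k=\omega/\sqrt{8\mu}$. If $k>33$, then
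$$
1=\Big|\frac1n\sum_i(e^{\zeta_i}-1)\Big|\le\frac1n\sum_i\big(e^{|\zeta_i|}-1\big)\le\int_0^\infty32e^{(1-k)x}\,dx<1,
$$
a contradiction. Hence $\mu\ge\omega^2/(8\cdot33^2)\ge10^{-4}\omega^2$.

*Part 3.* The lower bounds follow from part 1, since $r\le d$ and $\eta_{\rm lti}\ge\min\{\eta_*,1\}$. Two singletons at distance $d$ give $\omega\le2\ln(2n)/d$, so the upper bounds follow from part 2.

*Part 4.* Part 1 gives $\eta_*=1-\cos(2\pi/n)<1$. Suppose that $\eta_{\rm lti}=\eta_*$. By compactness, (2) has a solution at this level. Equality holds in (16), so
$$
e^{\zeta_k}=a\cos(2\pi k/n)+a'\sin(2\pi k/n)
$$
for some $a,a'\in\mathbb C$. These points form a real-linear image of a regular polygon centred at $0$. Such a polygon either passes through $0$ or has winding number $\pm1$. By (2), however, each side avoids $0$ and changes the argument by $\operatorname{Im}(\zeta_{k+1}-\zeta_k)$. These changes sum to zero, a contradiction. ∎

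**Remark 4.** Fix indices with $\eta<1$. Theorems 1 and 2 give an obstructed LTI family on every graph with $d>\sqrt{5/\eta}\,\ln(2n)$. For reciprocal, non-invasive couplings, a guarantee based on these indices alone can therefore cover only networks whose diameter is $O(\ln n)$.

The next result compares (6) with (5). It uses the familiar eigenratio argument [17].

**Proposition 1.** Let $\mathcal G$ be a complete binary tree with $n\ge3$ nodes. Then $\eta_*\ge1/\log_2^2n$. If (5), with linear couplings $\vartheta_k(x)=\alpha_kx$ and $\alpha_k>0$, synchronises every admissible LTI family, then $\eta<8/(n-1)$.

*Proof.* The first claim follows from Theorem 2 and $r\le\log_2n$. For the second, let $\lambda_-$ and $\lambda_+$ be the smallest and largest positive eigenvalues of $L_\alpha=D\operatorname{diag}\{\alpha_k\}D^\top$.

The identical agents $\dot y_i=|\gamma|y_i+u_i$ are admissible for all initial states. Synchronising them requires $\lambda_->|\gamma|$.

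Identical agents with transfer function $-|\nu|s/(s+1)^2$ and zero initial state have gain $|\nu|/2$, so they are also admissible. The closed-loop mode associated with $\lambda_+$ is excited by $W$ and has characteristic polynomial $(s+1)^2-\lambda_+|\nu|s$. Hence $\lambda_+<2/|\nu|$.

Finally, take $x$ equal to $0$ at the root and to $\pm1$ on the two subtrees. Then $\mathbf 1^\top x=0$, and $x^\top L_\alpha x$ equals the diagonal entry of $L_\alpha$ at the root. Thus $(n-1)\lambda_-\le\lambda_+$, which gives $\eta<8/(n-1)$. ∎

Every sector contains a linear function. No criterion for (5) that uses only the indices, the graph and edgewise sector bounds can therefore go beyond $8/(n-1)$ on these trees.

## IV. A Case Study: Goodwin Oscillators

Consider the oscillators of [5, Sec. IV]:
$$
\dot x_{i,1}=-0.5x_{i,1}+\frac1{1+x_{i,3}^{14}}+b_iu_i,\qquad
\dot x_{i,2}=-x_{i,2}+1.5x_{i,1},\qquad
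\dot x_{i,3}=-x_{i,3}+1.5x_{i,2},
$$
with $y_i=x_{i,1}$ and $b_i\in[0.8,1.2]$. By [5, Prop. 2], any two of them satisfy (4) with $\nu=-0.01$ and $\gamma=-16.13$, where $\gamma$ has been rounded down. Hence $\eta=0.6452$. Theorems 1 and 2 give the following conclusions.

| Graph | $\eta_*$ | Consequence of the indices |
|---|---|---|
| Ring with 5 nodes | $0.6909\ldots$ | Sufficiently strong coupling (6) synchronises |
| Cube or Petersen graph | $2/3$ | Sufficiently strong coupling (6) synchronises |
| Star with at least 3 leaves | at least $1$ | Sufficiently strong coupling (6) synchronises |
| Ring with 6 nodes | $1/2$ | Some admissible family is obstructed |

On the five-node ring, Lemma 1 gives
$$
\alpha_0=\frac{2|\gamma|}{\sqrt{\lambda_2(\lambda_2-2\eta)}}<91 .
$$
Thus (6) synchronises these oscillators for all sector-bounded couplings with $\underline\alpha\ge91$, however large $\overline\alpha$ is.

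The test in [5, Thm. 1] fails on all the graphs in the table. The endpoints of each edge have no common neighbour and at least two exclusive ones. The quantity required to be positive there is then at most $2/\overline\alpha-(1+\underline\alpha^2)/\underline\alpha^2\le0$.

The last row does not say that six Goodwin oscillators on a ring fail to synchronise. It says that these two indices alone cannot prove that they do, for any reciprocal, non-invasive coupling.

## V. Conclusion

For common negative indices and reciprocal, non-invasive couplings, neighbour-only dissipativity guarantees synchronisability when $4\nu\gamma<\eta_*$ and fails to guarantee it when $4\nu\gamma>\eta_*$. For $4\nu\gamma<1$, the corresponding threshold for minimal, strictly proper LTI agents is $\eta_{\rm lti}$. Feedforward-compensated diffusive coupling attains both thresholds, and the diameter determines them up to a factor of order $\ln^2n$. The boundary cases, and exact thresholds for general edge-dependent indices, are not settled here.
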